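\documentclass[10pt]{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\inner}[2]{\left\langle #1,\, #2 \right\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\rule{6.5in}{2pt}\\The Exact Constant for Randomized First Order\\
Convex Optimization in Nearly Minimal Dimension\\\rule[2mm]{6.5in}{0.5pt}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-15mm}

\begin{abstract}
We show that a randomized algorithm needs $(1-o(1))L^2B^2/\epsilon^2$ first order
queries to minimize a convex $L$-Lipschitz function over a ball of radius $B$ to
accuracy $\epsilon$, as soon as the dimension grows faster than $L^2B^2/\epsilon^2$.
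The leading constant is optimal, and the bound is false in dimension
$(1-\beta)L^2B^2/\epsilon^2$ for every fixed $\beta\in(0,1)$.
\end{abstract}

\section{Introduction}
We study exactly how many oracle queries a randomized algorithm needs for the problem
\begin{equation}\label{eq:problem}
f^* = \min_{x\in\R^d:\ \norm{x}\le B} f(x),
\end{equation}
where $f:\R^d\to\R$ is convex and $L$-Lipschitz in the Euclidean norm. The algorithm
chooses points $x^{(1)},x^{(2)},\ldots$, each depending on its random coins and on the
earlier answers. A first order oracle answers with the value of $f$ and a subgradient.
Our lower bounds allow queries outside the ball, and they hold for every \emph{local}
oracle, meaning one that gives the same answer at $x$ for any two functions that agree
near $x$. One example is the oracle returning $f(x)$ and the subgradient of least norm.
Let $T$ be the first index at which $x^{(T)}$ is feasible and
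$f(x^{(T)})\le f^*+\epsilon$, so that a final output counts as a query. Algorithms and
oracles are assumed measurable, logarithms are natural, and throughout
\[
K = \frac{L^2B^2}{\epsilon^2}.
\]

For deterministic algorithms in dimension $d\ge K$ the answer is known exactly. Let
$x^*$ be a minimizer. A projected subgradient step with step size $\epsilon/L^2$, taken
from a point that is not $\epsilon$-suboptimal, lowers $\norm{x-x^*}^2$ by more than
$\epsilon^2/L^2$. Starting from the origin therefore gives $T\le\lceil K\rceil$. A
resisting oracle shows that no deterministic algorithm has a better guarantee; see
\citet{DroriTeboulle} for the lower bound with its exact constant.

For randomized algorithms the known results determine the order of growth. They begin
with \citet{NemirovskiYudin}. \citet{WoodworthSrebro} gave an explicit construction, a
chain of random linear functions, which forces about $\frac{15}{64}K$ queries in
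expectation when $d\ge 4K^4\log K$. \citet{Bubeck19} brought the dimension for such
chains down to $\tilde O(K^2)$. \citet{Braun17} proved an $\Omega(K)$ bound for every
local oracle already in dimension $K$, and \citet{Garg21} gave an elementary proof in
dimension $O(K)$. These last two arguments hide at most $K$ random signs, and they
cannot give more than about $K/2$, since an algorithm may guess all the signs and pay
only for the wrong ones. The order of the complexity is now known in every dimension
\cite{ObozovGasnikov}.

This leaves open whether randomization can save a constant fraction of the queries in
moderate dimension. The question is a real one: for smooth objectives, a single coin
flip improves on the best constant available to fixed-step methods for making the
gradient small \cite{GrimmerShuWang}. We know of no earlier lower bound of the form
$(1-o(1))K$ in any dimension $o(K^2)$. In this note we prove one whenever
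$d/K\to\infty$, however slowly.

\begin{theorem}\label{thm:LB}
Fix $L,B>0$, $\epsilon\in(0,LB)$, a dimension $d\ge K$, a local oracle and a
randomized algorithm. Each of the following statements holds for some convex
$L$-Lipschitz function $f$.
\begin{enumerate}
\item[(a)] $\displaystyle \E[T]\ \ge\ K-\frac{2K^2}{d}\log\frac{8d}{K}$.
\item[(b)] Given $\gamma\in(0,1)$ with $d\ge\frac{16K}{\gamma}\log\frac{6}{\gamma}$,
we have $\Prob[T\le(1-\gamma)K]\le e^{-\gamma^2d/32}$.
\item[(c)] Let $\Delta=K+1-\lceil K\rceil\in(0,1]$. Given $\delta\in(0,1)$ with
$d\ge K+\frac{2K^2}{\Delta}\log\frac{K}{\delta}$, we have
$\Prob[T<\lceil K\rceil]\le\delta$.
\item[(d)] Given an integer $1\le n\le d$, we have
$\displaystyle \E\big[f(x^{(n)})\big]-f^*\ \ge\
\frac{LB}{\sqrt n}\left(1-\frac{2n}{d}\log\frac{20d}{n}\right)$.
\end{enumerate}
\end{theorem}

Parts (a) and (d) give the optimal leading constant for the number of queries and for
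the error at a fixed budget. Part (b) says that saving a fixed fraction of the queries
is exponentially unlikely in the dimension. Part (c) says that, for integer $K$ and $d$
of order $K^2\log K$, with high probability randomization does not save even one query.

The hard function is the largest of $k\approx K$ Euclidean distances, each to a hidden
point in its own block of about $d/k$ coordinates. A query uncovers at most one hidden
point. To skip a block, the algorithm must guess a vector slightly closer to the hidden
point than the origin is. Such a guess succeeds about half the time in one dimension,
but very rarely in a large block. We therefore have no need to force the blocks to be
uncovered in a fixed order, which is what makes chains expensive in dimension. Two
ingredients are borrowed. Using continuous randomness to exclude ties, and so to handle
all local oracles, is an idea of \citet{Braun17}. A union bound over the possible runs
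of the algorithm was used by \citet{NemirovskiYudin}; ours ranges only over the
unordered set of uncovered blocks.

The requirement on the dimension is close to necessary. Once $d$ falls below $K$ by any
constant factor, even a deterministic algorithm improves the leading constant.

\begin{theorem}\label{thm:lowdim}
For every dimension $d<K$ there is a deterministic algorithm which, for every convex
$L$-Lipschitz $f$ and every first order oracle, queries only feasible points and has
\[
T\ \le\ 1+K-\frac{K-d}{25\log\frac{9K}{K-d}}.
\]
\end{theorem}

The second term in Theorem \ref{thm:LB}(a) is also of the right order, logarithm
included, for all instances of the customary type. Call $f$ an \emph{orthogonal
maximum} if
\begin{equation}\label{eq:orth}
\max\{f(x)-f^*,\,0\}=L\max_j\ \dist(P_jx,D_j)\qquad\text{for all }x\in\R^d,
\end{equation}
where the $P_j$ project onto mutually orthogonal nonzero subspaces and $D_j$ is a closed
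convex subset of the range of $P_j$. Our hard functions have this form, with each $D_j$
a point. So do those of \cite{WoodworthSrebro} and the sign families of
\cite{Braun17,Garg21}, with each $D_j$ a half-line.

\begin{theorem}\label{thm:orth}
There is an absolute constant $c>0$ such that for every $d\ge K$, the projected
subgradient method with a suitable Gaussian starting point satisfies
\[
\E[T]\ \le\ 1+K-\frac{cK^2}{d}\log\frac{8d}{K}
\]
on every orthogonal maximum, for every first order oracle. The method uses only
$L,B,\epsilon$ and $d$.
\end{theorem}

For orthogonal maxima, then, the randomized complexity is
$K-\Theta\big(\frac{K^2}{d}\log\frac{8d}{K}\big)$ up to one query, and it is asymptotic
to $K$ if and only if $d/K\to\infty$. For the full class of convex Lipschitz functions,
we show that $d/K\to\infty$ is sufficient and that $d\ge(1-o(1))K$ is necessary. We do
not know whether some algorithm achieves the saving of Theorem \ref{thm:orth} on the
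full class.

\section{Proof of Theorem \ref{thm:LB}}
Rescale so that $L=B=1$ and $K=1/\epsilon^2$. Fix an integer $1\le k\le d$, which we
choose separately for each part, and let $m=\lfloor d/k\rfloor$. Split the first $km$
coordinates of $x$ into blocks $x_1,\ldots,x_k\in\R^m$. Draw $z_1,\ldots,z_k$
independently and uniformly from the ball of radius $1/\sqrt k$ in $\R^m$, and set
\begin{equation}
f(x)=\max_{1\le j\le k}\norm{x_j-z_j}.
\end{equation}
This function is convex and $1$-Lipschitz. It vanishes at the feasible point
$(z_1,\ldots,z_k,0)$, so $f^*=0$. By comparing volumes, for every fixed $y\in\R^m$,
\begin{equation}\label{eq:guess}
\Prob\big[\norm{y-z_j}\le\epsilon\big]\ \le\ p:=(k\epsilon^2)^{m/2}.
\end{equation}

We prove each bound on average over $f$ for an arbitrary deterministic algorithm.
Averaging over the coins of a randomized algorithm and exchanging the two expectations
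then yields a single $f$ for which the bound holds. We may assume that the oracle's
answer includes $f(x)$, and that the algorithm never stops querying.

For $A\subseteq\{1,\ldots,k\}$ let $f_A(x)=\max_{j\in A}\norm{x_j-z_j}$, with
$f_\emptyset=0$. Let $x^{(t)}(A)$ be the $t$-th query of the algorithm when it is run on
$f_A$. This point depends only on $(z_j)_{j\in A}$. The first lemma shows that the actual
query $x^{(t)}$ is always one of these points.

\begin{lemma}\label{lem:simulate}
With probability one, for each $t\le k$ there is a set $A$ of size $t-1$ such that
$x^{(t)}=x^{(t)}(A)$.
\end{lemma}
\begin{proof}
Fix $t$ and $A$, and condition on $(z_j)_{j\in A}$. The distances
$\|x^{(t)}_j(A)-z_j\|$ for $j\notin A$ are then independent and have no atoms, so they
are almost surely distinct. We work on the event that this holds for all of the finitely
many pairs $(t,A)$ with $t\le k$.

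Let $A_t$ be the set of indices that attain the maximum defining $f$ at one or more of
$x^{(1)},\ldots,x^{(t)}$, with $A_0=\emptyset$. Suppose $A\supseteq A_{t-1}$. At each of
$x^{(1)},\ldots,x^{(t-1)}$, every term outside $A$ is strictly below $f_A$, so by
continuity $f=f_A$ near these points. Since the oracle is local, induction on the query
number shows that the runs on $f$ and on $f_A$ receive the same first $t-1$ answers.
Hence
\begin{equation}\label{eq:superset}
x^{(t)}=x^{(t)}(A)\qquad\text{for every }A\supseteq A_{t-1}.
\end{equation}
Take $A=A_{t-1}$. By distinctness, at most one index outside $A_{t-1}$ attains the
maximum at $x^{(t)}$, so $|A_t|\le|A_{t-1}|+1$. Therefore $|A_{t-1}|\le t-1$, and
\eqref{eq:superset} applies to any superset of $A_{t-1}$ of size $t-1$.
\end{proof}

This lets us bound the chance of finishing early without computing the conditional law
of the hidden points given the answers.

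\begin{lemma}\label{lem:tail}
For every $\epsilon>0$ and every integer $1\le s\le k$,
\[
\Prob\Big[\min_{t\le k-s+1}f(x^{(t)})\le\epsilon\Big]\ \le\ \binom ks p^s
\ \le\ \Big(\frac{ekp}{s}\Big)^s.
\]
\end{lemma}
\begin{proof}
Modify the algorithm so that, once it sees a value of at most $\epsilon$, it repeats
that query forever. The event in question becomes $f(x^{(n)})\le\epsilon$, where
$n=k-s+1$. By Lemma \ref{lem:simulate}, applied to the modified algorithm, this event
almost surely implies that some set $A$ of size $k-s$ satisfies
\[
\big\|x^{(n)}_j(A)-z_j\big\|\le\epsilon\qquad\text{for all }j\notin A.
\]
For a fixed $A$, the point $x^{(n)}(A)$ is independent of the $s$ hidden points outside
$A$. By \eqref{eq:guess} the displayed event has probability at most $p^s$. There are
$\binom ks\le(ek/s)^s$ choices of $A$.
\end{proof}

The tail bound in turn controls the expected number of blocks that are skipped.

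\begin{lemma}\label{lem:mean}
$\E[T]\ge k+1-ekp$.
\end{lemma}
\begin{proof}
Let $S=\max\{k+1-T,0\}$. Lemma \ref{lem:tail} gives $\Prob[S=s]\le\binom ksp^s$ for
$1\le s\le k$, and this is trivially true for $s=0$. By Jensen's inequality,
\[
e^{\E[S]}\le\E\big[e^S\big]\le\sum_{s=0}^k\binom ks(ep)^s=(1+ep)^k\le e^{ekp}.
\]
The claim follows because $T\ge k+1-S$.
\end{proof}

It remains to choose $k$. For part (a), let $u=K/d\in(0,1]$, let
$\gamma=2u\log(1/u)\in[0,2/e]$, and take $k=\lfloor(1-\gamma)K\rfloor$. If $k=0$ then
$T\ge1>(1-\gamma)K$, which suffices. Otherwise $m\ge1/u-1$, so
\[
p\le e^{-\gamma m/2}\le u^{1-u}\le e^{1/e}u.
\]
Since $e^{1+1/e}<4<2\log 8$, Lemma \ref{lem:mean} gives
\[
\E[T]\ \ge\ (1-\gamma)K-4uK\ \ge\ K-2uK\log\frac8u .
\]

For part (b), let $n=\lfloor(1-\gamma)K\rfloor$, which we may assume is positive. Take
$k=\lfloor(1-\gamma/2)K\rfloor$ and $s=k-n+1>\gamma K/2$. Then $m\ge d/(2K)$, so
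$p\le e^{-\gamma m/4}\le e^{-\gamma d/(8K)}$. Also $ek/s\le6/\gamma\le e^{\gamma d/(16K)}$
by the assumption on $d$. Lemma \ref{lem:tail} gives
\[
\Prob[T\le n]\le e^{-\gamma ds/(16K)}\le e^{-\gamma^2d/32}.
\]

For part (c), take $k=\lceil K\rceil-1=K-\Delta$ and $s=1$. Then
$m\ge d/K-1\ge\frac{2K}{\Delta}\log\frac K\delta$, and Lemma \ref{lem:tail} gives
\[
\Prob[T\le k]\le k\Big(1-\frac\Delta K\Big)^{m/2}\le Ke^{-\Delta m/(2K)}\le\delta .
\]

For part (d), let $u=n/d$. We may assume $u\le1/4$, as otherwise the claimed bound is
negative. Take $s=\lceil un\rceil$ and $k=n-1+s\le(1+u)n\le d$. Then $k/s\le2/u$ and
$m\ge\frac{1}{u(1+u)}-1\ge\frac1{2u}$. This choice of $k$ does not involve $\epsilon$,
so Lemma \ref{lem:tail} shows that for every $\rho>0$,
\[
\Prob\big[f(x^{(n)})\le\rho\big]\le(\rho/\rho_0)^{ms},
\qquad\text{where }\rho_0=k^{-1/2}(2e/u)^{-1/m}.
\]
Integrating the complementary probability over $0\le\rho\le\rho_0$, and using
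$2e^{9/4}<20$, we obtain
\[
\E\big[f(x^{(n)})\big]\ \ge\ \rho_0\frac{ms}{ms+1}\ \ge\ \rho_0e^{-1/m}
\ \ge\ \frac{1}{\sqrt n}\exp\Big(-\frac u2-2u\log\frac{2e^2}{u}\Big)
\ \ge\ \frac1{\sqrt n}\Big(1-2u\log\frac{20}{u}\Big).
\]
This proves Theorem \ref{thm:LB}.

\section{Proof of Theorem \ref{thm:lowdim}}
Now rescale so that $L=\epsilon=1$ and $B^2=K$. Put
\[
\beta=1-\frac dK,\qquad a=\frac{\log2}{2},\qquad b=4\log\frac9\beta>8,\qquad
\sigma^2=\frac1{4b}.
\]
We use a cutting plane method that measures a nonempty closed convex set $C$ by
\[
\Phi(C)=\E\big[e^{-2b\dist(Y,C)^2}\big],\qquad Y\sim N(0,\sigma^2I_d).
\]
This is a Gaussian-weighted form of the Wills functional (see \cite{Vitale}). Measuring a
localization set through its neighborhoods is also the idea behind the Steiner potential
of \citet{LiuLemeSchneider}. Clearly $\Phi\le1$. A Gaussian integral gives
$\Phi(\{w\})=e^{-ad-b\norm w^2}$, so
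\begin{equation}\label{eq:floor}
x^*\in C\quad\Longrightarrow\quad\Phi(C)\ge e^{-ad-bK}.
\end{equation}

Let $C_0$ be the feasible ball. Given $C_{t-1}$, let $\Pi$ be the projection onto it, and
let $\mu$ be the probability measure whose density with respect to $N(0,\sigma^2I_d)$ is
proportional to $e^{-2b\dist(y,C_{t-1})^2}$. The algorithm queries
$x^{(t)}=\E_{Y\sim\mu}[\Pi Y]\in C_{t-1}$, receives a subgradient $g^{(t)}$, and sets
\[
C_t=\big\{x\in C_{t-1}:\ \langle g^{(t)},x-x^{(t)}\rangle\le-1\big\}.
\]
By convexity, $x^*\in C_t$ for every $t<T$. To show that $\Phi$ decreases we need a known
comparison with the Gaussian, whose short proof we recall.

\begin{lemma}\label{lem:convexorder}
Let $Y$ have a density proportional to $e^{-V}$ with respect to $N(0,\sigma^2I_d)$, where
$V:\R^d\to\R$ is convex. Let $\phi:\R^d\to\R$ be $1$-Lipschitz and let
$Z=\phi(Y)-\E[\phi(Y)]$. Then $\E[h(Z)]\le\E[h(\sigma\xi)]$ for every convex
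$h:\R\to\R$, where $\xi\sim N(0,1)$.
\end{lemma}
\begin{proof}
Caffarelli's contraction theorem \cite{Caffarelli} states that such a law is the image
of $N(0,\sigma^2I_d)$ under a $1$-Lipschitz map. So we may take $Z$ to be a centered
$\sigma$-Lipschitz function of $W_1$, where $W$ is a standard Brownian motion in $\R^d$.
The Clark--Ocone formula gives $Z=\int_0^1\inner{v_s}{dW_s}$ for an adapted process with
$\norm{v_s}\le\sigma$. Let $Z'=\int_0^1(\sigma^2-\norm{v_s}^2)^{1/2}\,dW'_s$, where $W'$
is an independent scalar Brownian motion. Then $Z+Z'\sim N(0,\sigma^2)$ by L\'evy's
characterization, and $\E[Z'\mid W]=0$. The claim follows from Jensen's inequality.
\end{proof}

\begin{lemma}\label{lem:decrease}
For every $1\le t<T$, $\ \Phi(C_t)\le e^{-(b+a-\beta a/2)}\,\Phi(C_{t-1})$.
\end{lemma}
\begin{proof}
Let $Z(y)=\langle g^{(t)},\Pi y-x^{(t)}\rangle$. This function is $1$-Lipschitz and has
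mean zero under $\mu$. For any $y$ and any $w\in C_t$,
\[
\norm{y-w}^2\ge\norm{y-\Pi y}^2+\norm{\Pi y-w}^2
\qquad\text{and}\qquad
\norm{\Pi y-w}\ge\langle g^{(t)},\Pi y-w\rangle\ge1+Z(y).
\]
Hence $\Phi(C_t)/\Phi(C_{t-1})\le\E_\mu[e^{-q(Z)}]$, where $q(z)=2b\max\{1+z,0\}^2$.
Replace $q$ by its tangent line to the left of $-3/4$, and define
\[
h(z)=\begin{cases}
e^{-2b(1+z)^2}, & z\ge-3/4,\\
e^{-b/8-b(z+3/4)}, & z<-3/4.
\end{cases}
\]
Since $q$ is convex, $h\ge e^{-q}$. The function $h$ is itself convex: it is continuously
differentiable, it is an exponential on the left, and on the right
$h''=(16b^2(1+z)^2-4b)h\ge(b^2-4b)h\ge0$. For $z<-3/4$ we also have
$h(z)\le e^{-b/8-3b(z+3/4)}$. Lemma \ref{lem:convexorder} now gives
\[
\frac{\Phi(C_t)}{\Phi(C_{t-1})}\ \le\ \E[h(\sigma\xi)]
\ \le\ \E\big[e^{-2b(1+\sigma\xi)^2}\big]+\E\big[e^{-b/8-3b(\sigma\xi+3/4)}\big]
\ =\ e^{-a-b}+e^{-5b/4}.
\]
The right side equals $e^{-a-b}(1+\sqrt2\beta/9)$, and $\sqrt2/9<a/2$.
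\end{proof}

Combining Lemma \ref{lem:decrease} with \eqref{eq:floor} and $d=(1-\beta)K$, every $t<T$
satisfies
\[
t\ \le\ K\,\frac{b+a-\beta a}{b+a-\beta a/2}\ \le\ K-\frac{\beta Ka}{2(b+a)} .
\]
Finally, $\beta K=K-d$ and $2(b+a)/a\le24\log(9/\beta)+2\le25\log(9/\beta)$. This proves
Theorem \ref{thm:lowdim}.

\section{Proof of Theorem \ref{thm:orth}}
Keep the scaling $L=\epsilon=1$, $B^2=K$, and let $\Pi$ now be the projection onto the
feasible ball. The algorithm draws $y\sim N(0,\tau^2I_d)$, for a $\tau$ chosen below, and
sets $x^{(1)}=\Pi y$ and $x^{(t+1)}=\Pi(x^{(t)}-g^{(t)})$. Let $f$ satisfy
\eqref{eq:orth} and put $R_j=\norm{P_j(y-x^*)}$. We first count the steps block by block.

\begin{lemma}\label{lem:count}
Almost surely,
$\ T\le1+4\norm y^2+\sum_j\big(\frac23\mathbf 1\{R_j>1\}+\frac13R_j^2\big)$.
\end{lemma}
\begin{proof}
Let $\rho_j=\dist(P_jy,D_j)$. Since $P_jx^*\in D_j$, we have $\rho_j\le R_j$. The
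$\rho_j$ are independent. They have no atoms in $(0,\infty)$, because the boundary of a
convex set has measure zero. So almost surely no two positive $\rho_j$ differ by an
integer.

Consider first the iteration without projections, started at $y$ and stopped once
$f\le f^*+1$. By induction, before each step the maximum in \eqref{eq:orth} is attained
by a unique index $j$ and exceeds $1$. Thus $f$ is differentiable there, and the step
moves block $j$ one unit toward its nearest point in $D_j$ while leaving the other blocks
fixed. Let $n_j$ be the number of steps spent on block $j$. If $n_j\ge1$ then
$n_j<\rho_j\le R_j$. As $3n\le2+n^2$ for every integer $n$, in all cases
\[
n_j\le\tfrac23\mathbf 1\{R_j>1\}+\tfrac13R_j^2 .
\]

The algorithm follows this iteration until it first leaves the ball, so we are done if it
never does. Otherwise let $w$ be its first infeasible point, possibly $y$ itself. Each
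$P_jw$ lies on the segment from $P_jy$ to the projection of $P_jy$ onto $D_j$. Hence
$\inner{P_j(w-y)}{P_j(w-x^*)}\le0$, and summing over $j$ gives $\inner{w-y}{w-x^*}\le0$.
Together with $\norm w\ge\norm{x^*}$, this yields
\[
\tfrac12\norm{w-x^*}^2\le\inner{w}{w-x^*}\le\inner{y}{w-x^*}.
\]
So $\norm{\Pi w-x^*}\le\norm{w-x^*}\le2\norm y$. Each unsuccessful query lowers the
squared distance to $x^*$ by more than $1$, so at most $4\norm y^2$ of them remain.
\end{proof}

The saving comes from blocks that the random start happens to place within distance $1$
of their target. The next lemma quantifies it.

\begin{lemma}\label{lem:lucky}
There is an absolute constant $\tau_0\in(0,1)$ with the following property. Let
$0<\tau\le\tau_0$, $\gamma=\tau\sqrt{\log(1/\tau)}$, $v\in\R^m$ and $\xi\sim N(0,I_m)$.
Then
\[
\Prob\big[\norm{v+\tau\xi}>1\big]\le(1-\gamma)\norm v^2+100m\tau^2 .
\]
\end{lemma}
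\begin{proof}
Write $r=\norm v$ and $M=m\tau^2$. If $r\le0.9$, the event implies
$\tau^2\norm\xi^2>0.01$, and Markov's inequality bounds its probability by $100M$. So let
$r>0.9$, and set $\delta=1-(1-\gamma)r^2-100M$. We must show
$\Prob[\norm{v+\tau\xi}\le1]\ge\delta$, and may assume $\delta>0$. For small $\tau_0$ we
then have $r\le1.1$ and $\delta\le0.2$.

Rotate so that $v=re_1$. With probability at least $1/2$, independently of $\xi_1$, we
have $\tau^2\sum_{i\ge2}\xi_i^2\le2M$. Since $1-2M\ge(1-\gamma)r^2+\delta$,
\begin{equation}\label{eq:onedim}
\Prob\big[\norm{v+\tau\xi}\le1\big]\ \ge\
\tfrac12\,\Prob\big[(r+\tau\xi_1)^2\le(1-\gamma)r^2+\delta\big].
\end{equation}
If $\delta\ge2\gamma$, then $(1-\gamma)r^2+\delta\ge r^2$, and the event on the right
contains $\{-0.9/\tau\le\xi_1\le0\}$. For small $\tau_0$, the right side of
\eqref{eq:onedim} is then at least $0.2\ge\delta$. If $\delta<2\gamma$, we use that the
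event contains $\{-0.9/\tau\le\xi_1\le-1.1\sqrt{\log(1/\tau)}\}$, on which
$0\le r+\tau\xi_1\le(1-\gamma)r$. This set has probability $\tau^{0.605+o(1)}$ as
$\tau\to0$. For small $\tau_0$ that exceeds $4\gamma>2\delta$, as required.
\end{proof}

Apply Lemma \ref{lem:lucky} in the range of each $P_j$, with $v=-P_jx^*$. The dimensions
of these ranges sum to at most $d$, and $\sum_j\norm{P_jx^*}^2\le K$. Taking expectations
in Lemma \ref{lem:count},
\[
\E[T]\ \le\ 1+4\tau^2d+\tfrac23\big((1-\gamma)K+100\tau^2d\big)+\tfrac13\big(K+\tau^2d\big)
\ =\ 1+K-\tfrac23\gamma K+71\tau^2d .
\]
Let $u=K/d$ and $\ell=\log(8/u)$, and choose $\tau=c_0u\sqrt\ell$ with
$c_0=\min\{\tau_0/2,\,1/300\}$. Since $u\ell\le\log8<3$, we have $\tau\le\tau_0$ and
$\tau^2\le u/8$. Hence $\log(1/\tau)\ge\ell/2$ and $\gamma\ge c_0u\ell/\sqrt2$, while
$\tau^2d=c_0^2u\ell K$. Therefore
\[
\E[T]\ \le\ 1+K-c_0\Big(\frac{\sqrt2}{3}-71c_0\Big)u\ell K
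\ \le\ 1+K-\frac{c_0}{5}\cdot\frac{K^2}{d}\log\frac{8d}{K},
\]
which proves Theorem \ref{thm:orth}.

\end{document}
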